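# Implicit Gradient Transport for Cost-Optimal Nonconvex Optimization with Inexact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding an $\varepsilon$-stationary point of a nonconvex function with Lipschitz gradient and Hessian. Each gradient is requested with a tolerance $\delta$, the error within that tolerance is arbitrary, and tighter tolerances cost more. The fastest known dimension-free methods make about $\varepsilon^{-7/4}$ requests, all at full accuracy. We prove that, for $\varepsilon\lesssim\delta\lesssim1$, every method needs $\Omega(\delta^{1/4}\varepsilon^{-7/4})$ requests with tolerance at most $\delta$. Our method Dyadic NIGT attains this bound for all $\delta$ at once, up to logarithmic factors. If a request costs $\delta^{-p}$, the optimal total cost is therefore $\tilde\Theta(\varepsilon^{-\max\{7/4,\,3/2+p\}})$, in place of $\varepsilon^{-7/4-p}$. For $p>1/4$, a deterministic method, Nested NIGT, is optimal up to a constant. As a consequence, $\tilde{\mathcal O}(\sqrt d\,\varepsilon^{-5/2})$ quantum queries to a bounded-variance stochastic gradient suffice.

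## 1 Introduction

In many applications a gradient is the output of another numerical procedure, such as a discretized differential equation, a quadrature rule, or a truncated simulation. The user chooses the accuracy, and the work grows as the tolerance shrinks. The number of gradient calls is then a poor measure of effort.

A method that outputs a point with $\|\nabla f(x)\|\le\varepsilon$ must sometimes request a gradient with error $\mathcal O(\varepsilon)$. If errors are independent and centered, averaging cheap estimates can supply that accuracy. Averaging does not reduce a systematic error.

We ask *how many gradients of each accuracy are needed, and what is the smallest possible total cost*. To our knowledge, this question has remained open for functions with a Lipschitz Hessian. We answer it up to logarithmic factors.

### 1.1 Related Work

**Exact gradients.** Cubic Newton needs $\mathcal O(\varepsilon^{-3/2})$ gradients and Hessians (Nesterov & Polyak, 2006), which is optimal (Carmon et al., 2020). With gradients alone, Carmon et al. (2017) obtain $\tilde{\mathcal O}(\varepsilon^{-7/4})$ calls, and Li & Lin (2023) remove the logarithm. The deterministic lower bound $\Omega(\varepsilon^{-12/7})$ of Carmon et al. (2021) was raised to $\Omega(\varepsilon^{-7/4})$ by Zhou (2026).

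**Gradients of adjustable accuracy.** Devolder et al. (2014) analyze how errors accumulate in accelerated convex methods. Van Dessel & Glineur (2024) optimize the tolerances used by a given method. Bellavia et al. (2019) choose accuracies dynamically in nonconvex problems and bound the number of evaluations. Hu et al. (2021) balance bias, variance, and cost with multilevel Monte Carlo. In their nonconvex analysis, every step uses an estimator with bias $\mathcal O(\varepsilon)$.

**Implicit gradient transport.** Arnold et al. (2019) update a gradient estimate by querying an extrapolated point. Cutkosky & Mehta (2020) add normalized steps and obtain NIGT, which uses $\mathcal O(\varepsilon^{-7/2})$ unbiased samples. Our starting point is Tyurin, Spiridonov & Rudenko (2025). They place NIGT on top of an interchangeable gradient estimation routine and charge the method for the time spent in that routine. Thanks to transport, the routine's *random* error may be much larger than $\varepsilon$. Its *systematic* error, caused by truncating trajectories, is kept below $\varepsilon$ in every call. We show that transport can absorb systematic errors as well.

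**The current state of the art.** Suppose that a call costs $\delta^{-p}$. Even if we grant that the accelerated methods above tolerate an error $\Theta(\varepsilon)$ in every call, their cost is $\varepsilon^{-7/4-p}$. This leaves two gaps: i) these methods make no use of cheap, coarse gradients; ii) the lower bounds above count calls regardless of accuracy.

### 1.2 Contributions

i) We develop Dyadic NIGT, whose number of calls is optimal at every tolerance simultaneously, up to logarithmic factors (Theorem 4.2).

ii) We develop Nested NIGT, which is deterministic and optimal up to a constant for the price $\delta^{-p}$ with $p>1/4$ (Theorem 4.1 and Corollary 5.1). Its whole run costs as much as $\mathcal O(\varepsilon^{-3/2})$ accurate gradients.

iii) We prove the matching lower bound for randomized methods (Theorem 4.3).

**Table 1.** Dependence on $\varepsilon$ when a call with tolerance $\delta$ costs $\delta^{-p}$. The second row assumes that tolerance $\Theta(\varepsilon)$ suffices for those methods.

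| Method | Calls with tolerance $\mathcal O(\varepsilon)$ | Total cost |
|---|---|---|
| Inexact gradient descent | $\varepsilon^{-2}$ | $\varepsilon^{-2-p}$ |
| Accelerated methods (Li & Lin, 2023) | $\varepsilon^{-7/4}$ | $\varepsilon^{-7/4-p}$ |
| Nested NIGT (**new**), $p>1/4$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-3/2-p}$ |
| Dyadic NIGT (**new**), up to logarithms | $\varepsilon^{-3/2}$ | $\varepsilon^{-\max\{7/4,\,3/2+p\}}$ |
| Lower bound (**new**) | $\varepsilon^{-3/2}$ | $\varepsilon^{-\max\{7/4,\,3/2+p\}}$ |

The paper is theoretical, and we have not optimized constants or powers of logarithms.

## 2 Problem Formulation and Preliminaries

We start at $0\in\mathbb R^d$ and seek a point $x$ with $\|\nabla f(x)\|\le\varepsilon$.

### 2.1 Assumptions

**Assumption 2.1.** The function $f$ has an $L_g$-Lipschitz gradient and an $L_h$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$. The constants $L_g$ and $L_h$ are known.

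**Assumption 2.2.** Given a point $x$ and a tolerance $\delta>0$, the oracle returns a vector $G(x,\delta)$ with $\|G(x,\delta)-\nabla f(x)\|\le\delta$. The error may depend arbitrarily on the current and earlier calls.

### 2.2 Tolerances and Prices

Let $N(\delta)$ be the number of calls in a run whose tolerance is at most $\delta$. Define
$$
T_\varepsilon:=\frac{\sqrt{L_h}\,\Delta}{\varepsilon^{3/2}},\qquad \bar\delta:=\frac{L_g^2}{L_h},\qquad N^\star(\delta):=T_\varepsilon\left(\frac{\min\{\delta,\bar\delta\}}{\varepsilon}\right)^{1/4}.
$$
Throughout, $\varepsilon\le\bar\delta$ and $T_\varepsilon\ge1$. A *price* is a positive nonincreasing function $\mathsf c(\delta)$. The cost of a run is the sum of the prices of its calls.

## 3 New Methods: Nested NIGT and Dyadic NIGT

Given an estimate $g$ of $\nabla f(x)$, NIGT estimates $\nabla f(x+v)$ by
$$
(1-\eta)g+\eta\,G(x+v/\eta,\delta). \tag{1}
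$$
The new oracle error is multiplied by $\eta$, at the expense of a Taylor error $L_h\|v\|^2/(2\eta)$. NIGT chains this update, so a systematic error returns to full size after about $1/\eta$ steps. We instead always transport from one accurate $g$, and renew $g$ after each normalized step.

For a ratio $R\ge2$, put
$$
\alpha=\tfrac14\sqrt{\varepsilon/L_h},\qquad \mu_k=R^k\sqrt{L_h\varepsilon},\qquad \tau_k=2^{-10}\mu_k,\qquad K=\min\{k:\mu_k\ge2L_g\}\ge1.
$$
At the current point $x$, write $H=\nabla^2f(x)$ and $A_k=H+\mu_kI$. These matrices are never formed.

**Algorithm 1** (Nested NIGT or Dyadic NIGT). The inputs are $R$, a tolerance $\delta_{\min}\le2^{-22}\varepsilon$, and procedures $\mathsf{Halve}_k$. Start at $x=0$ and repeat:

1. Set $g=G(x,\delta_{\min})$ and $u=0$. Let $k_0$ be the least $k\ge0$ with $\|g\|\le\mu_k\alpha$.
2. For $k=k_0,\dots,0$, set $u\leftarrow\mathsf{Refine}_k(-g,u,\mu_k\alpha/8,\tau_k)$. As soon as $\|u\|>\alpha$, go to Step 4 with $w=u$.
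3. Output $x+u$ and stop.
4. Set $x\leftarrow x\pm\alpha w/\|w\|$, with the sign chosen so that $\langle g,\pm w\rangle\le0$.

The following subroutines are shared by both methods.

- $\mathsf{Transport}(v,\tau)$. If $v=0$ or $\tau\ge L_g$, return $0$. Otherwise set $\eta=L_h\|v\|/\tau$ and $\delta=\tau^2/(4L_h)$, and return $\eta\,(G(x+v/\eta,\delta)-g)$. This is (1) minus $g$. We call $\tau$ the *accuracy*.
- $\mathsf{Test}_k(w)$. If $\langle w,\mathsf{Transport}(w,\tau_k)\rangle<-\frac38\mu_k\|w\|^2$, interrupt all running procedures and go to Step 4 with this $w$.
- $\mathsf{Refine}_k(b,u,\xi,\tau)$. Compute $r=b-\mu_ku-\mathsf{Transport}(u,\tau)$. If $\|r\|\le\xi+8\tau\|u\|$, return $u$. Otherwise set $u\leftarrow u+\mathsf{Halve}_k(r)$ and repeat.

We call $\mathsf{Halve}_k$ *valid* if every vector $u$ that it returns on input $b$ satisfies $\|A_ku-b\|\le\|b\|/2$. For $k\ge K$ we take $\mathsf{Halve}_k(b)=b/\mu_k$, which is valid because $\|H\|\le\mu_k/2$. The two methods differ for $k<K$.

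**Algorithm 2** ($\mathsf{Halve}_k(b)$ in Nested NIGT). Here $R=n^2+1$ for an integer $n\ge1$, and $\delta_{\min}=2^{-22}\varepsilon$. Set $u_0=v_0=0$. For $t=1,\dots,8n$:

1. Set $u_t=\mathsf{Refine}_{k+1}\big(b+n^2\mu_k(u_{t-1}+v_{t-1}),\,0,\,\|b\|/64,\,\tau_k\big)$ and $v_t=u_t-u_{t-1}$.
2. Run $\mathsf{Test}_k(u_t)$ and $\mathsf{Test}_k(v_t)$.

Return the average of $u_1,\dots,u_{8n}$.

Algorithm 2 reduces a linear system to systems with a larger shift, for which coarser gradients suffice. It combines iterative refinement (Wilkinson, 1963), accelerated proximal steps (Lin et al., 2015), undamped momentum with averaging (Marumo & Takeda, 2025), and curvature checks in the style of Carmon et al. (2017).

Each level of this recursion loses a factor $\mathcal O(\log R)$. Dyadic NIGT avoids the recursion. It uses
$$
R=2,\qquad \beta=\frac1{30\sqrt K},\qquad \gamma=2-\frac1{K+1},\qquad \bar\mu=3\mu_K,\qquad \delta_{\min}=\frac{\varepsilon}{C_2K^{26}},
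$$
and the coefficients $c_i$ of $(1-z)^{-\gamma}=\sum_{i\ge0}c_iz^i$. Here and below, $C_1$ and then $C_2$ are sufficiently large universal constants. For an integer $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t'=t-2^{j(t)}$. Let $\mathcal P(t)$ consist of the positive numbers among $t,t',t'',\dots$, with $\mathcal P(0)=\emptyset$.

**Algorithm 3** ($\mathsf{Try}_k(b)$, for $k\le K$). Let $m=2^J$ be the least power of two that is at least $C_1K^52^{(K-k)/2}$. Put $\tau^{(j)}=\beta^2\bar\mu/(384KJ4^j)$ and $y_{-1}=0$. For $t=0,\dots,m-1$:

1. Set $y_t=-\sum_{s=0}^{t-1}c_{t-s}r_s$ and $\dot y_t=y_t-y_{t-1}$.
2. If $t\ge1$, set $P_t=y_t-y_{t'}-(t-t')\dot y_{t'}$ and $Q_t=\dot y_t-\dot y_{t'}$. Apply $\mathsf{Transport}(\cdot,\tau^{(j(t))})$ to both to obtain $\hat P_t$ and $\hat Q_t$.
3. Set $r_t=\bar\mu^{-1}\big(\mu_ky_t-b+\sum_{s\in\mathcal P(t)}(\hat P_s+(t-s)\hat Q_s)\big)$.

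If $\sum_t\|r_t\|^2\le m\beta^2\|b\|^2/(4\bar\mu^2)$, *succeed* and output the average of $y_0,\dots,y_{m-1}$. Otherwise *fail* and output one $r_t$, drawn with probability proportional to $\|r_t\|^2$.

**Algorithm 4** ($\mathsf{Halve}_k(b)$ in Dyadic NIGT). Repeat the following pass:

1. Run $\mathsf{Try}_k(b)$. If it succeeds, return its output. Otherwise call its output $w$.
2. For $j=k+1,\dots,K$, run $\mathsf{Try}_j(w)$. If it succeeds, apply $\mathsf{Test}_k$ to its output. If it fails, replace $w$ by its output.

Algorithm 3 transports only the deviations of the trajectory from its own linear extrapolation. Deviations over short intervals are frequent but small, so coarse gradients suffice for them. They are added along a binary tree, as in private counting (Dwork et al., 2010).

Step 1 of Algorithm 3 lies between gradient descent ($\gamma=1$) and Nesterov's method with unit momentum ($\gamma=2$). Taking $\gamma$ slightly below $2$ prevents errors from resonating. This is the constant phase margin idea of Bode (1945). Our analysis is a small-gain argument, in the spirit of Lessard et al. (2016).

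## 4 Oracle Complexity at Every Tolerance

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. For every $\nu>0$, there are $n$ and $C_\nu$, depending only on $\nu$, such that Nested NIGT outputs an $\varepsilon$-stationary point, uses no tolerance below $2^{-22}\varepsilon$, and satisfies*
$$
N(\delta)\le C_\nu T_\varepsilon\left(\frac{\min\{\delta,\bar\delta\}}{\varepsilon}\right)^{1/4+\nu}\qquad\text{for all }\delta>0.
$$

Dyadic NIGT replaces the extra power $\nu$ by a logarithmic factor.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\ell=1+\log(\bar\delta/\varepsilon)$. Dyadic NIGT almost surely outputs an $\varepsilon$-stationary point, uses only tolerances $\Omega(\varepsilon/\ell^{26})$, and satisfies*
$$
\mathbb E\,N(\delta)=\mathcal O\big(\ell^{7}N^\star(\delta)\big)\qquad\text{for all }\delta>0.
$$

The next theorem shows that $N^\star(\delta)$ calls are necessary even if all coarser calls are free.

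**Theorem 4.3.** *There is a universal constant $C$ with the following property. Let $\min\{\delta,\bar\delta\}\ge C\varepsilon$, $T_\varepsilon\ge C$, and $\mathcal Q\ge1$, and let $d$ be sufficiently large. Consider any randomized method that makes at most $\mathcal Q$ calls, each with tolerance at least $1/\mathcal Q$. There exist a function and an oracle satisfying Assumptions 2.1 and 2.2 such that, with probability at least $9/10$, either $N(\delta)\ge N^\star(\delta)/C$ or the output is not $\varepsilon$-stationary.*

The number $\mathcal Q$ is arbitrary and affects only the dimension.

## 5 Total Cost

By *optimal cost* we mean the least worst-case expected cost, over all dimensions, among methods that succeed with probability at least $1/2$ and obey the restrictions of Theorem 4.3 for some dimension-independent $\mathcal Q$.

**Corollary 5.1.** *Let $\bar\delta\ge C\varepsilon$ and $T_\varepsilon\ge C$. If $\mathsf c(\delta/2)=\mathcal O(\mathsf c(\delta))$, then the optimal cost is*
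$$
\tilde\Theta\Big(\sup_{\varepsilon\le\delta\le\bar\delta}\mathsf c(\delta)\,N^\star(\delta)\Big).
$$
*For $\mathsf c(\delta)=\delta^{-p}$, with constants depending on $p$, it equals*
$$
\Theta\left(\frac{\sqrt{L_h}\,\Delta}{\varepsilon^{3/2+p}}\right)\ \text{ if }p>\tfrac14,\qquad\quad \tilde\Theta\left(\frac{L_g^{1/2-2p}L_h^{1/4+p}\Delta}{\varepsilon^{7/4}}\right)\ \text{ if }0\le p\le\tfrac14.
$$

For $p>1/4$ the optimal cost does not depend on $L_g$. For $p\le1/4$, paying for accuracy does not change the exponent of $\varepsilon$. As an example, a discretization with error $h^2$ and work $h^{-3}$ has $p=3/2$, so the cost drops from $\varepsilon^{-13/4}$ to $\varepsilon^{-3}$.

The upper bound also applies to randomized estimators, biased or not.

**Corollary 5.2.** *Let Assumption 2.1 hold, and let $p>1/4$ and $\nu>0$. Suppose that a randomized routine of cost $\tilde{\mathcal O}(1+(a/\delta)^p)$ estimates $\nabla f(x)$ within $\delta$ with probability at least $2/3$, independently across runs. Then an $\varepsilon$-stationary point can be found with probability at least $2/3$ at cost*
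$$
\tilde{\mathcal O}\left(T_\varepsilon\left[(a/\varepsilon)^p+(\bar\delta/\varepsilon)^{1/4+\nu}\right]\right).
$$

Minibatching gives $p=2$ and recovers the $\varepsilon^{-7/2}$ rate of NIGT, up to logarithms.

Given quantum access to a random vector of total variance at most $\sigma^2$, its mean can be estimated within $\delta$, with probability $2/3$, from $\tilde{\mathcal O}(1+\sigma\sqrt d/\delta)$ queries (Cornelissen et al., 2022). Corollary 5.2 then gives a quantum query bound with leading term
$$
\tilde{\mathcal O}\big(\sqrt d\,\sigma\sqrt{L_h}\,\Delta\,\varepsilon^{-5/2}\big).
$$
Sidford & Zhang (2023), who do not assume a Lipschitz Hessian, obtain $\tilde{\mathcal O}(\sqrt d\,\varepsilon^{-3})$ under bounded variance. Their $\varepsilon^{-5/2}$ bound needs mean-squared smoothness and the reuse of a random seed at two points. Ours needs neither. Theorem 4.3 concerns arbitrary errors and does not give a lower bound for this particular oracle.

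## A Notations

Norms are Euclidean or operator norms. The letter $C$ denotes a universal constant that may change between occurrences. A tilde hides polylogarithmic factors. We write $a_-=\max\{-a,0\}$, and $y^{[k]}$ is $y$ with all coordinates after the $k$th set to zero. For a sequence of vectors in Algorithm 3, $\|r\|_{\ell_2}^2=\sum_{t=0}^{m-1}\|r_t\|^2$.

## B Useful Lemmas

**Lemma B.1.** *If $\delta_{\min}\le\tau^2/(4L_h)$, then $\|\mathsf{Transport}(v,\tau)-Hv\|\le\tau\|v\|$.*

*Proof.* If no call is made, use $\|H\|\le L_g$. Otherwise Taylor's theorem bounds the error by
$$
\eta\left(\frac{L_h\|v\|^2}{2\eta^2}+\delta+\delta_{\min}\right)\le\frac{\tau\|v\|}2+2\eta\delta=\tau\|v\|.\qquad\square
$$

The hypothesis holds in all our calls. Indeed, $\tau_k^2/(4L_h)=2^{-22}R^{2k}\varepsilon$. In Algorithm 3 we have $J=\mathcal O(K)$ and $4^j\le m^2=\mathcal O(K^{10}\bar\mu/\mu_k)$. Hence $\tau^{(j)}=\Omega(\mu_0/K^{13})$, which suffices when $C_2$ is large.

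It follows that if $w$ passes $\mathsf{Test}_k$, then
$$
\langle w,A_kw\rangle\ge\tfrac12\mu_k\|w\|^2. \tag{2}
$$
If $w$ causes an interruption, then $w\ne0$ and $\langle w,Hw\rangle\le-\frac14\mu_0\|w\|^2$.

**Lemma B.2.** *Suppose that $\mathsf{Halve}_k$ is valid and that initially $\|A_ku-b\|\le\rho\xi$, where $\rho\ge1$. Then $\mathsf{Refine}_k(b,u,\xi,\tau)$ calls $\mathsf{Halve}_k$ at most $\lceil\log_{7/5}\rho\rceil$ times. Any vector $u$ that it returns satisfies $\|A_ku-b\|\le\xi+9\tau\|u\|$.*

*Proof.* Let $r^*=b-A_ku$. Then $\|r-r^*\|\le\tau\|u\|$, which gives the second claim. If the loop continues, then $\|r^*\|>\xi$ and $\|r-r^*\|\le\|r\|/8$. The next true residual therefore has norm at most $(\frac12+\frac18)\|r\|\le\frac57\|r^*\|$. $\square$

**Lemma B.3.** *Suppose that every $\mathsf{Halve}_k$ is valid and eventually returns or is interrupted. Then Algorithm 1 outputs an $\varepsilon$-stationary point within $384T_\varepsilon+1$ iterations. Every call of $\mathsf{Refine}$ made directly by Step 2 satisfies the hypothesis of Lemma B.2 with $\rho=16R$.*

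*Proof.* By Lemma B.2, after level $k$ of Step 2,
$$
\|A_ku+g\|\le\tfrac14\mu_k\max\{\alpha,\|u\|\}. \tag{3}
$$
Level $k_0$ starts with residual at most $\mu_{k_0}\alpha$. A later level $k$ starts with $\|u\|\le\alpha$ and, by (3), with residual at most $\frac54\mu_{k+1}\alpha$. This proves the last claim.

If Step 3 is reached, then $\|u\|\le\alpha$. Using $\mu_0\alpha=\varepsilon/4$ and $L_h\alpha^2=\varepsilon/16$,
$$
\|\nabla f(x+u)\|\le\delta_{\min}+\|g+Hu\|+\tfrac12L_h\alpha^2\le\delta_{\min}+\tfrac5{16}\varepsilon+\tfrac1{32}\varepsilon\le\varepsilon.
$$

Otherwise let $s$ be the step taken in Step 4, and let $\mathcal M(s)=\langle g,s\rangle+\frac12\langle s,Hs\rangle$. If $\langle w,Hw\rangle\le-\frac14\mu_0\|w\|^2$, then $\mathcal M(s)\le-\mu_0\alpha^2/8$. This covers all interruptions.

In the remaining case, $w=u$ comes from some level $k$ of Step 2, and $\langle u,Hu\rangle>-\frac14\mu_k\|u\|^2$. By (3),
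$$
\langle g,u\rangle\le-\langle u,Hu\rangle-\tfrac34\mu_k\|u\|^2.
$$
With $\theta=\alpha/\|u\|<1$, the choice of sign gives
$$
\mathcal M(s)\le\mathcal M(\theta u)\le-\big(\theta-\tfrac{\theta^2}2\big)\langle u,Hu\rangle-\tfrac34\theta\mu_k\|u\|^2\le-\tfrac12\theta\mu_k\|u\|^2\le-\tfrac12\mu_0\alpha^2.
$$
In both cases,
$$
f(x+s)-f(x)\le\delta_{\min}\alpha-\frac{\mu_0\alpha^2}8+\frac{L_h\alpha^3}6\le-\frac{\alpha\varepsilon}{96}.
$$
Thus Step 4 occurs at most $96\Delta/(\alpha\varepsilon)=384T_\varepsilon$ times. $\square$

## C Proof of Theorems

### C.1 Nested NIGT

**Lemma C.1.** *Algorithm 2 is valid. Each of its calls of $\mathsf{Refine}$ satisfies the hypothesis of Lemma B.2 with $\rho=960R$.*

*Proof.* We use downward induction on $k$, so $\mathsf{Halve}_{k+1}$ is valid. Divide all vectors by $\|b\|$, and write $\mu=\mu_k$, $A=A_k$, and $\Lambda=n^2\mu$. Since $A_{k+1}=A+\Lambda I$, Lemma B.2 gives
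$$
Au_t-b=e_t-\Lambda(v_t-v_{t-1}),\qquad \|e_t\|\le\tfrac1{64}+\tfrac9{1024}\mu\|u_t\|. \tag{4}
$$

Suppose that steps $1,\dots,t$ have passed their tests. Let $\phi(u)=\frac12\langle u,Au\rangle-\langle b,u\rangle$. For $s\le t$, by (2) and (4),
$$
\begin{aligned}
\phi(u_s)-\phi(u_{s-1})&=\langle Au_s-b,v_s\rangle-\tfrac12\langle v_s,Av_s\rangle\\
&\le\langle e_s,v_s\rangle-\tfrac\Lambda2\big(\|v_s\|^2-\|v_{s-1}\|^2\big).
\end{aligned}
$$
Put $U_s=\mu\|u_s\|$ and $V_s=n\mu\|v_s\|$. Sum the last inequality, multiply by $\mu$, and apply (2) to $u_s$. Since $t\le8n$,
$$
W_s^2:=\tfrac14(U_s-2)^2+\tfrac12V_s^2\le1+8\max_{i\le t}\|e_i\|\cdot\max_{i\le t}V_i.
$$
Let $W=\max_{s\le t}W_s$. Then $U_s\le2+2W$ and $V_s\le\sqrt2\,W$, and (4) gives $\|e_s\|\le(2+W)/56$. Hence $W^2\le1+\frac29W(2+W)$, which forces $W\le3/2$. Consequently,
$$
U_s\le5,\qquad V_s\le3,\qquad \|e_s\|\le\tfrac1{16}\qquad(s\le t).
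$$
The next call of $\mathsf{Refine}$ therefore starts with residual at most $1+8n^2\le15R$, while its $\xi$ is $1/64$. The first call starts with residual $1$. This proves the second claim.

If all $8n$ steps pass, averaging (4) shows that the output $\bar u$ satisfies
$$
\|A\bar u-b\|\le\frac1{16}+\frac{\Lambda\|v_{8n}\|}{8n}\le\frac1{16}+\frac38\le\frac12.\qquad\square
$$

**Proof of Theorem 4.1.** Let $q=\lceil\log_{7/5}(960R)\rceil$ and $B=8nq$. Fix one iteration of Algorithm 1, and let $h_k$ count the calls of $\mathsf{Halve}_k$ in it. Lemmas B.2, B.3, and C.1 give $h_0\le q$ and $h_{k+1}\le q+Bh_k$. Thus $h_k\le2qB^k$, and in particular every procedure ends.

The number of oracle calls with tolerance $\delta_k=2^{-22}R^{2k}\varepsilon$, including the call for $g$, is at most
$$
q+2+8n(q+3)h_k\le5qB^{k+1}.
$$
No other tolerances occur. All tolerances used are below $\bar\delta$, because $\mathsf{Transport}$ makes no call when $\tau\ge L_g$.

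Since $B=\mathcal O(\sqrt R\log R)$, we can choose $n$ so that $B\le R^{1/2+2\nu}$. Then $B^k\le(\delta_k/\delta_0)^{1/4+\nu}$. Sum the geometric series over the $k$ with $\delta_k\le\min\{\delta,\bar\delta\}$ and apply Lemma B.3. $\square$

### C.2 Dyadic NIGT

Let $\Pi_k$ project onto the eigenvectors of $H$ with eigenvalues at least $-\mu_k/2$.

**Lemma C.2.** *If $\mathsf{Try}_k(b)$ succeeds, its output $u$ satisfies $\|A_ku-b\|\le\beta\|b\|$. If it fails, then $k<K$, and its output $w$ satisfies $\|\Pi_kw\|\le\beta\|w\|$ with probability at least $1-\beta^2$ over the final draw. For every $\tau$, it makes $\mathcal O(K^{13/2}\sqrt{\tau/\mu_k})$ transports with accuracy at most $\tau$.*

*Proof.* **Transport errors.** We have
$$
P_s+(t-s)Q_s=[y_s+(t-s)\dot y_s]-[y_{s'}+(t-s')\dot y_{s'}].
$$
Since $y_0=\dot y_0=0$, the sum over $s\in\mathcal P(t)$ telescopes to $y_t$. Thus
$$
r_t=\frac{A_ky_t-b}{\bar\mu}+e_t,\qquad \|e_t\|\le\frac1{\bar\mu}\sum_{s\in\mathcal P(t)}\tau^{(j(s))}\big(\|P_s\|+(t-s)\|Q_s\|\big). \tag{5}
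$$
Let $\ddot y_i=\dot y_i-\dot y_{i-1}$, with $\ddot y_i=0$ for $i\le0$. Then
$$
Q_s=\sum_{s'<i\le s}\ddot y_i,\qquad P_s=\sum_{s'<i\le s}(s-i+1)\ddot y_i.
$$
For each $j<J$, at most one $s\in\mathcal P(t)$ has $j(s)=j$, and it satisfies $t-s<2^j$. For this $s$,
$$
\|P_s\|+(t-s)\|Q_s\|\le2^{j+1}\sum_{t-2^{j+1}<i\le t}\|\ddot y_i\|.
$$
Young's convolution inequality now gives $\|e\|_{\ell_2}\le\bar\mu^{-1}\sum_{j<J}4^{j+1}\tau^{(j)}\|\ddot y\|_{\ell_2}$.

For the analysis, continue the recursion beyond $m$ with $e_t=0$, and identify sequences with formal power series. With $D=(1-z)^\gamma$, Step 1 reads $y=(1-1/D)r$. Hence
$$
\ddot y=\big((1-z)^2-(1-z)^{2-\gamma}\big)r.
$$
This multiplier is analytic and bounded by $6$ on the unit disc. The first $m$ coefficients of $\ddot y$ depend only on the first $m$ coefficients of $r$, so Parseval's identity gives $\|\ddot y\|_{\ell_2}\le6\|r\|_{\ell_2}$. By the choice of $\tau^{(j)}$,
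$$
\|e\|_{\ell_2}\le\frac{\beta^2}{16K}\|r\|_{\ell_2}. \tag{6}
$$

**Stability.** On the range of $\Pi_k$, each eigenvalue $a$ of $A_k/\bar\mu$ lies in $[a_0,1/2]$, where $a_0=2^{k-K}/6$. The corresponding component of (5) is
$$
r=S_a\cdot\Big(e-\frac{b}{\bar\mu(1-z)}\Big),\qquad S_a=\frac{D}{(1-a)D+a}.
$$
On the unit disc, $|\arg D|\le\gamma\pi/2$. Projecting onto the bisector of the directions of $D$ and $1$ gives
$$
|(1-a)D+a|\ge\tfrac12(|D|+a)\cos(\gamma\pi/4)\ge\frac{|D|+a_0}{8K}.
$$
Thus $S_a$ and $S_a/(1-z)$ are bounded and analytic on the disc, and $|S_a|\le8K$. By Parseval's identity, the squared coefficients of $S_a/(1-z)$ sum to at most
$$
CK^2\int_0^\infty\frac{\omega^{2\gamma-2}\,d\omega}{(\omega^\gamma+a_0)^2}\le CK^2a_0^{-1/\gamma}\le CK^22^{(K-k)/2}.
$$
The first inequality follows by splitting the integral at $a_0^{1/\gamma}$. The second uses $1/a_0\le6\cdot2^K$ and $1/\gamma-1/2\le1/(3K+3)$. Summing over the eigenvectors and using (6),
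$$
\|\Pi_kr\|_{\ell_2}\le\tfrac12\beta^2\|r\|_{\ell_2}+CK2^{(K-k)/4}\|b\|/\bar\mu. \tag{7}
$$

**The two outcomes.** On success, average (5) and use (6) to obtain
$$
\|A_ku-b\|\le2\bar\mu\|r\|_{\ell_2}/\sqrt m\le\beta\|b\|.
$$
On failure, $\|b\|/\bar\mu<2\|r\|_{\ell_2}/(\beta\sqrt m)$. Since $K^2\beta^{-6}=30^6K^5$, for large $C_1$ inequality (7) gives $\|\Pi_kr\|_{\ell_2}\le\beta^2\|r\|_{\ell_2}$. This is impossible for $k=K$, because $\Pi_K=I$. It also shows that the indices with $\|\Pi_kr_t\|>\beta\|r_t\|$ carry at most a $\beta^2$ fraction of $\|r\|_{\ell_2}^2$.

**Counting.** The number of transports with accuracy $\tau^{(j)}$ is
$$
\frac m{2^j}=m\sqrt{\frac{384KJ\tau^{(j)}}{\beta^2\bar\mu}}=\mathcal O\Big(K^{13/2}\sqrt{\tau^{(j)}/\mu_k}\Big).
$$
Sum this geometric sequence over the $j$ with $\tau^{(j)}\le\tau$. $\square$

**Lemma C.3.** *Algorithm 4 is valid. Conditionally on the past, each pass returns or is interrupted with probability at least $1/2$.*

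*Proof.* Validity follows from $\beta\le1/2$. A pass makes at most $K$ draws. With probability at least $1-K\beta^2\ge1/2$, all of them satisfy the inequality in Lemma C.2. Suppose that this happens and that the pass neither returns nor is interrupted. We derive a contradiction.

Let $i\in[k,K)$ be the last level at which $\mathsf{Try}$ failed, and let $w$ be its output. Divide all vectors by $\|w\|$. For $i<j\le K$, let $E_j$ project onto the eigenvectors of $H$ with eigenvalues in $[-\mu_j/2,-\mu_j/4)$. These projectors sum to $I-\Pi_i$, so some $j$ has
$$
\|E_jw\|\ge\frac1{2\sqrt K}=15\beta.
$$
The call $\mathsf{Try}_j(w)$ succeeded with an output $u$ such that $\|A_ju-w\|\le\beta$. Therefore
$$
\|E_ju\|\ge14\beta/\mu_j,\qquad \|\Pi_iA_ju\|\le2\beta.
$$

Consider an eigenvalue $\lambda$ of $H$. If $\lambda\ge-\mu_i/2$, then $\lambda+\frac25\mu_i\le2(\lambda+\mu_j)^2/\mu_j$. Otherwise $\lambda+\frac25\mu_i<0$, and on the range of $E_j$ this number is at most $-\mu_j/20$. Hence
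$$
\big\langle u,(H+\tfrac25\mu_iI)u\big\rangle\le\frac{8\beta^2}{\mu_j}-\frac{196\beta^2}{20\mu_j}<0.
$$
Since $\mu_i\ge\mu_k$ and $\frac25-2^{-10}>\frac38$, the call $\mathsf{Test}_k(u)$ interrupts the pass. This is a contradiction. $\square$

**Proof of Theorem 4.2.** Lemmas B.3 and C.3 give correctness and $\mathcal O(T_\varepsilon)$ iterations. In each iteration, every $\mathsf{Halve}_k$ is called $\mathcal O(1)$ times and makes at most two passes in expectation.

We count the transports with accuracy at most $\tau$. By Lemma C.2, the calls of $\mathsf{Try}_j$, $j\ge k$, in one pass contribute $\mathcal O(K^{13/2}\sqrt{\tau/\mu_k})$ in total. Tests and refinement at level $k$ add $\mathcal O(K)$ in expectation if $\tau\ge\tau_k$, and none otherwise. Summing over $k$ gives $\mathcal O(K^{13/2}\sqrt{\tau/\mu_0})$ per iteration.

A transport that makes a call with tolerance at most $\delta$ has accuracy at most $2\sqrt{L_h\min\{\delta,\bar\delta\}}$. So each iteration makes
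$$
\mathcal O\big(K^{13/2}(\min\{\delta,\bar\delta\}/\varepsilon)^{1/4}\big)
$$
such calls in expectation. For $\delta\ge\delta_{\min}$ this expression is $\Omega(1)$, so it also covers the call for $g$. Finally, $K=\mathcal O(\ell)$. $\square$

### C.3 Total cost

**Proof of Corollary 5.1.** Split the calls of Dyadic NIGT into the $\mathcal O(\ell)$ dyadic tolerance ranges between $\delta_{\min}$ and $\bar\delta$, and apply Theorem 4.2 to each. In the ranges below $\varepsilon$, the price is at most $\ell^{\mathcal O(1)}\cdot\mathcal O(\mathsf c(\varepsilon))$. This gives the upper bound. By Markov's inequality, stopping at twice the bound on the expected number of calls keeps the success probability at least $1/2$.

For $\delta\in[\varepsilon,\bar\delta]$, apply Theorem 4.3 at tolerance $C\delta$. With probability at least $2/5$, a method in our class pays at least
$$
\mathsf c(C\delta)N^\star(C\delta)/C=\Omega(\mathsf c(\delta)N^\star(\delta)).
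$$

For $\mathsf c(\delta)=\delta^{-p}$, the supremum is attained at $\bar\delta$ if $p\le1/4$, and at $\varepsilon$ otherwise. In the latter case, use Theorem 4.1 with $1/4+\nu<p$. The dyadic sum is then a convergent geometric series of total $\mathcal O(T_\varepsilon\varepsilon^{-p})$. $\square$

**Proof of Corollary 5.2.** Decrease $\nu$ if necessary so that $1/4+\nu<p$. Let $\mathcal Q$ be the bound on the total number of calls in Theorem 4.1. To answer a call, run the routine $\mathcal O(\log(2\mathcal Q))$ times with tolerance $\delta/3$. Return an output that lies within $2\delta/3$ of a majority of the outputs, if one exists. By Hoeffding's inequality, the answer is within $\delta$ with probability at least $1-1/(3\mathcal Q)$. Apply a union bound and sum the prices as above. $\square$

## D Proof of the Lower Bound

The construction joins stiff blocks by gates, as in the lower bounds of Carmon et al. (2020, 2021) and Zhou (2026). The couplings inside a block have bounded derivatives, an idea of Woodworth et al. (2021). This prevents a method from exposing the next coordinate by extrapolating far away. The random embedding follows Carmon et al. (2020).

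### D.1 The hard function

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For integers $m,B\ge1$, put $\lambda=2m^2$ and
$$
\varphi(a)=5\big(\tfrac\pi2+\arctan a\big),\qquad \vartheta(a)=\int_0^{-a}\psi,\qquad h(u)=\lambda^3\Big(\sqrt{1+u^2/\lambda^2}-1\Big).
$$
The function $h'$ is odd and increasing, and
$$
|h'|\le\lambda^2,\qquad |h''|\le\lambda,\qquad |h'''|\le1,\qquad h'(m^{-3/2})\ge\sqrt m. \tag{8}
$$

Split $y\in\mathbb R^M$, where $M=B(m+1)$, into consecutive blocks $(a_i,z_{i,1},\dots,z_{i,m-1},b_i)$. Set $z_{i,0}=a_i/\sqrt m$, $z_{i,m}=b_i/\sqrt m$, and $b_0=1$. Define
$$
F(y)=\sum_{i=1}^B\Big(-\psi(b_{i-1})\varphi(a_i)+\vartheta(a_i)+\sum_{j=1}^mh(z_{i,j}-z_{i,j-1})\Big).
$$
Then $F(0)-\inf F\le16B$.

Each term depends on at most two neighboring coordinates. Splitting the terms into two families with disjoint pairs of coordinates and using (8) gives
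$$
\|\nabla F\|_\infty\le Cm^4,\qquad \|\nabla^2F\|\le Cm^2,\qquad \|\nabla^3F\|\le C. \tag{9}
$$
Since $\psi(0)=\psi'(0)=\vartheta'(0)=h'(0)=0$, the vector $\nabla F(y^{[k]})$ is supported on the first $k+1$ coordinates.

**Lemma D.1.** *There is a universal $\zeta_0>0$ such that $\|\nabla F(y)+\zeta y\|>1/8$ whenever $0\le\zeta\le\zeta_0$ and $b_B<1$.*

*Proof.* Suppose otherwise. Take the first block $i$ with $b_i<1$, so that $\psi(b_{i-1})=1$. Denote this block by $Y=(a,z_1,\dots,z_{m-1},b)$, and put $d_j=z_j-z_{j-1}$. The terms of $F$ that do not involve $h$ have partial derivatives $-p_a$ in $a$ and $-p_b$ in $b$, where
$$
p_a=\varphi'(a)+\psi(-a)\ge0,\qquad p_b=\psi'(b)\varphi(a_{i+1})\ge0.
$$
For the last block, $p_b=0$.

We first bound $Y$. Put $X=a_-+\sqrt m\sum_j|d_j|$. For $0\le j\le m$, the number $\sqrt m\,z_j$ lies in $[-X,1+X]$, so $\|Y\|\le\sqrt3(1+X)$. By (8), $h'(u)u\ge\sqrt m|u|-1/m$. Also $-p_aa\ge a_--C$ and $p_bb\le C$. Therefore
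$$
\tfrac18\|Y\|\ge\langle\nabla_YF,Y\rangle=\sum_jh'(d_j)d_j-p_aa-p_bb\ge X-C.
$$
It follows that $\|Y\|\le C$. For small $\zeta_0$, this gives $\|\nabla_YF\|\le1/4$.

The vector $w=(1,m^{-1/2},\dots,m^{-1/2},1)$ has norm at most $\sqrt3$, and moving along it changes no $d_j$. Differentiating along $w$ gives
$$
p_a+p_b\le\sqrt3/4.
$$
Now set the first $j$ entries of $w$ to zero, where $1\le j\le m$. Differentiating along the resulting vector gives $|h'(d_j)/\sqrt m-p_b|\le\sqrt3/4$. Hence $|h'(d_j)|<\sqrt m$, and so $|d_j|<m^{-3/2}$ by (8).

Thus $|a-b|<1$ and $a<2$. But $p_a\ge1$ for every $a\le2$, a contradiction. $\square$

### D.2 Proof of Theorem 4.3

**Embedding.** For $\varrho>0$, let
$$
\Phi(x)=\big(1-\psi(\|x\|^2/(2\varrho^2))\big)x.
$$
This map is the identity on the ball of radius $\varrho$, and $\|\Phi\|\le\sqrt2\varrho$. Its derivatives satisfy $\|D^j\Phi\|\le C'\varrho^{1-j}$ for $j\le3$, with $C'$ universal. For a $d\times M$ matrix $U$ with orthonormal columns $u_1,\dots,u_M$, define
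$$
\hat F(x)=F(U^\top\Phi(x))+\frac\zeta2\|x\|^2,\qquad \zeta=\frac{1+C'\sup\|\nabla F\|}{\varrho}.
$$
Take $\varrho$ large in terms of $m$ and $B$. Then $\zeta\le\zeta_0$. By (9) and the chain rule, there is a universal $C_0$ such that
$$
\|\nabla^2\hat F\|\le C_0m^2,\quad \|\nabla^3\hat F\|\le C_0,\quad C'\|\nabla^2F\|\le C_0m^2,\quad C'\|\nabla F\|_\infty\le C_0m^4.
$$
Moreover,
$$
\langle u_M,\Phi(x)\rangle<1\quad\Longrightarrow\quad\|\nabla\hat F(x)\|>1/8. \tag{10}
$$
For $\|x\|\ge\varrho$, this follows from the choice of $\zeta$. For $\|x\|<\varrho$, it is Lemma D.1, since $U^\top\nabla\hat F(x)=\nabla F(y)+\zeta y$ with $y=U^\top x$.

**Scaling.** Set
$$
s=\sqrt{\frac{8C_0\varepsilon}{L_h}},\qquad m=\left\lfloor\Big(\frac{\min\{\delta,\bar\delta\}}{16C_0\varepsilon}\Big)^{1/4}\right\rfloor,\qquad B=\left\lfloor\frac{\Delta}{128\varepsilon s}\right\rfloor,
$$
and define $f(sx)=8\varepsilon s\hat F(x)$. For a large enough constant in the theorem, $m,B\ge1$ and $M=\Omega(N^\star(\delta))$.

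The function $f$ has initial gap at most $\Delta$ and an $L_h$-Lipschitz Hessian. Also $\|\nabla^2f\|\le m^2\sqrt{8C_0\varepsilon L_h}\le L_g$. Thus Assumption 2.1 holds.

**The oracle.** Call a request *fine* if its tolerance is at most $\delta$. For a request at the point $sx$, let $k$ count the earlier fine requests, and let $k^+$ count the fine requests including the current one. Cap both at $M$. With $y=U^\top\Phi(x)$, the *proposed answer* is
$$
8\varepsilon\Big(D\Phi(x)^\top U\big[\nabla F(y^{[k]})\big]^{[k^+]}+\zeta x\Big).
$$
The oracle returns this vector if it meets the requested tolerance, and the exact gradient otherwise. Thus Assumption 2.2 holds.

For a fine request, the outer truncation removes nothing, so the proposed answer has error at most $8\varepsilon C_0m^2\|y-y^{[k]}\|$. For any other request, it removes at most one coordinate, which adds at most $8\varepsilon C_0m^4\le\delta/2$ to the error. Hence there is $\omega\in(0,1)$, independent of $d$, such that the proposed answer meets the requested tolerance whenever
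$$
\|y-y^{[k]}\|\le\omega. \tag{11}
$$
Here we use that all tolerances are at least $1/\mathcal Q$.

**Progress.** Draw $U$ uniformly at random. Consider the ideal run, in which every proposed answer is returned, and treat the output as one more requested point.

For a given request of this run, the event that its counter equals $k$ is determined by the method's random seed and $u_1,\dots,u_k$. On that event, so is the requested point. Conditionally on these variables, each later column of $U$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. Therefore
$$
\mathbb E\|y-y^{[k]}\|^2\le\frac{2M\varrho^2}{d-M}.
$$
For large $d$, Markov's inequality and a union bound show that (11) holds at all of the at most $\mathcal Q+1$ points with probability at least $9/10$.

On this event, the actual and ideal runs coincide by induction. If $N(\delta)<M$, then the output has $|y_M|\le\omega<1$, and (10) gives $\|\nabla f\|>\varepsilon$ there. By averaging, some fixed $U$ achieves the same probability. $\square$
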